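# Least Squares Filtering under Any Closed Skeletonizable Constraint Is Minimax up to a Universal Constant, Given Gaussian Noise and Sufficient Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract**—A constraint on a sequence of $N$ samples is skeletonizable if it depends only on the signs of the successive differences. Such constraints are generally not convex. We prove that under every closed skeletonizable constraint, in white Gaussian noise of variance $\sigma^2$, the worst-case mean squared error of least squares regression is within a universal constant of that of the best possible filter, provided the signal range is at least $\sigma\sqrt{\log(eN)}$. The order of this threshold cannot be lowered, but two memoryless nonlinearities around the regression reduce it to $\sigma$. Range-limited least absolute error regression is likewise optimal in Gaussian, Laplacian, or Cauchy noise, with a constant that depends only on the ratio of signal range to noise scale. For constraints on breakpoint positions alone, in Gaussian noise and above the same threshold, the optimal error is determined up to constants by a combinatorial count.

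**Index Terms**—Change points, least absolute error, least squares, locally monotonic, minimax risk, nonlinear filtering, regression under order constraints, sign skeleton.

## I. INTRODUCTION

We consider the following filtering problem. A signal $\theta$ belongs to a known set $\Phi\subseteq\mathbb R^N$, and we observe $y=\theta+\xi$, where the noise samples are i.i.d. A regression filter returns a (measurably selected) solution $\hat x$ of

$$\text{minimize: } d(y-x)\qquad\text{subject to: } x\in\Phi .$$

The Euclidean norm $\|\cdot\|$ gives least squares (LS) regression, and the $\ell_1$ norm gives least absolute error (LAE) regression.

Sidiropoulos and Bro [1] identified a class of sets $\Phi$ that covers locally monotonic [2], piecewise monotonic, runlength constrained, and oligomodal signals. The *sign skeleton* of $x$ is the sequence $s_x(n)=\operatorname{sign}(x(n+1)-x(n))$.

*Definition 1 ([1]):* A set $\Phi$ is *skeletonizable* if $x\in\Phi$ and $s_{x'}=s_x$ imply $x'\in\Phi$.

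Throughout, $\Phi$ is nonempty, closed, and skeletonizable. Closedness guarantees that regressions exist. The list of admissible skeletons is otherwise arbitrary.

The subject of [1] is the computation of these regressions. The reason for computing them is that they are regarded as optimal filters, and the justification offered in [1] and [3] is that they maximize the likelihood. This says little about the distance from $\hat x$ to $\theta$. A maximum likelihood estimator can have a much larger error than other estimators, even under a convex constraint [4], [5].

We therefore compare regression with all filters. Let $\Phi_V=\Phi\cap[0,V]^N$, and define the *minimax risk*

$$R_V=\inf_{f}\ \sup_{\theta\in\Phi_V}E\|f(y)-\theta\|^2 ,$$

where $f$ ranges over all measurable maps. The competitor $f$ may use $\Phi$, $V$, the noise law, and unlimited computation.

Our main result is that, in Gaussian noise of variance $\sigma^2$, LS regression satisfies

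$$R_V\ \le\ \sup_{\theta\in\Phi_V}E\|\hat x-\theta\|^2\ \le\ C R_V\qquad\text{for all } V\ge\sigma\sqrt{\log(eN)} .$$

A single constant $C$ serves for every $N$, $\Phi$, $V$, and $\sigma$, although the regression uses neither $V$ nor $\sigma$. To our knowledge, such a statement was previously available only for individual constraints, each with its own analysis (see Section III-A).

The proof never evaluates $R_V$. It shows that every feasible signal is close to a step sequence whose number of steps is controlled by $R_V$. It then uses the fact that the pieces of a regression are averages of the data to handle all finer detail at once.

### A. Organization

Section II bounds the amount of noise that a skeletonizable regression can fit. Section III deduces global and local optimality results for LS regression, and Section IV treats LAE regression. Section V determines the minimax risk for breakpoint constraints and shows that the range condition is needed. Section VI evaluates the risk for the remaining constraints of [1]. Section VII concludes.

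## II. AN OVERFIT RESULT FOR SKELETONIZABLE REGRESSIONS

A *piece* of $x$ is a maximal interval on which $x$ is constant, and $k(x)$ is the number of pieces. We say that $x'$ *conforms* to $x$ if $s_{x'}(n)\in\{0,s_x(n)\}$ for all $n$. In that case $x'+\epsilon x$ has the skeleton of $x$ for every $\epsilon>0$, so $x\in\Phi$ implies $x'\in\Phi$. In particular, $\Phi$ is preserved by applying any nondecreasing function to all samples.

A small shift of one piece does not alter the skeleton. Hence *on each of its pieces, an LS regression equals the mean of the data* [1, Lemma 1].

For $\theta\in\Phi$ and $\zeta\in\mathbb R^N$, define the *overfit*

$$G(\theta,\zeta)=\max_{x\in\Phi}\ \big\{2\langle\zeta,x-\theta\rangle-\|x-\theta\|^2\big\}.$$

This is an offset complexity in the sense of [6]. The maximum is attained at any LS regression of $\theta+\zeta$, and $0\le G\le\|\zeta\|^2$. We call a random vector $\zeta$ *$s$-sub-Gaussian* if its entries are independent and $Ee^{t\zeta(n)}\le e^{s^2t^2/2}$ for all real $t$.

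In this section $V\ge1$ and $R=R_V$. We assume only that the law $P_t$ of $\xi(n)+t$ obeys the Kullback–Leibler bound

$$\mathrm{KL}(P_0\|P_t)\le Kt^2\qquad(t\in\mathbb R).\tag{1}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$, $\Phi$, $V$, or $\theta$, and $\asymp$ means equality up to such constants.

We use two standard lower bounds [7, Ch. 2]. An *$m$-cube of edge $\delta$* is a set $\{x+\sum_j\omega_ju_j:\omega\in\{0,1\}^m\}$, where the $u_j$ are orthogonal and have norm $\delta$. By Assouad's lemma, if $\Phi_V$ contains an $m$-cube of edge $\delta\le1$, then

$$R\ge m\delta^2e^{-K}/16 .\tag{2}$$

The constant sequences $0$ and $N^{-1/2}$ therefore give $R\ge c$. By Fano's inequality, if $M\ge2$ signals have pairwise distances above $2\delta$ and pairwise divergences at most $\beta$, then every filter has, at one of them, risk at least

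$$\delta^2\Big(1-\frac{\beta+\log2}{\log M}\Big).\tag{3}$$

### A. Describing the Feasible Signals

The first lemma says that a sequence that is hard to approximate with few steps can be perturbed in many independent ways.

*Lemma 1:* For every $x\in\mathbb R^N$ there are an integer $m\ge1$ and a sequence $v$ such that:

1. $k(v)\le9m$ and $\|x-v\|^2\le5m$;
2. $x$ is a vertex of an $m$-cube of edge 1 whose vertices conform to $x$ and take values in $[\min x,\ \max x+1]$.

*Proof:* Call a piece a *peak* if it is higher than each adjacent piece, and a *valley* if it is lower. There are $p\ge1$ peaks and at most $p+1$ valleys. The vectors $1_I/\sqrt{|I|}$, with $I$ a peak, generate a $p$-cube as in item 2.

For an interval $J$, let $\bar x_J$ be the mean of $x$ on $J$, and let $S(J)=\sum_{n\in J}(x(n)-\bar x_J)^2$. Collect the pieces from left to right into cells, closing a cell $J$ as soon as $S(J)\ge1$. This produces $q$ closed cells and possibly a remainder with $S<1$.

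On the last piece of each closed cell, put $v=x$. On the rest of that cell, and on the remainder, replace $x$ by its mean there. Then $k(v)\le2q+1$ and $\|x-v\|^2\le q+1$.

Let $q'$ be the number of closed cells that contain no peak and no valley. For such a cell $J$, the sequence $x$ is monotone on the union of $J$ and the two adjacent pieces. Put

$$u_J=(\bar x_J-x)1_J/\sqrt{S(J)} .$$

These vectors are orthonormal. Since $S(J)\ge1$, adding $u_J$ contracts $x$ on $J$ toward its mean. This reverses no step inside $J$, creates no new step, and enlarges the steps at both ends of $J$. Any subset of the $u_J$ may therefore be added simultaneously, which gives a $q'$-cube as in item 2.

Take $m=\max(p,q')$. Then $q\le q'+2p+1\le4m$, and item 1 follows. ∎

The next lemma is a version of the local entropy argument [8], [9].

*Lemma 2:* Let $J$ be a closed interval of length $aV$, where $a\ge1$. There is a finite set $\mathcal N\subseteq\Phi\cap J^N$ such that every point of $\Phi\cap J^N$ is within $a\sqrt{32R}$ of $\mathcal N$, and

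$$\sum_{p\in\mathcal N}e^{-\eta\|p-z\|^2}\le e^{CR}\qquad(z\in\mathbb R^N,\ \eta>0),$$

where $C$ depends only on $K$ and $\eta$.

*Proof:* By an increasing affine change of values, it suffices to treat $J=[0,V]$. Put $\rho^2=32R$.

Suppose that $M\ge2$ points of $\Phi_V$ lie in a ball of radius $r\ge\rho$ and have pairwise distances above $r/2$. Multiplication by $\rho/r$ keeps them in $\Phi_V$. Applying (3) with $\delta=\rho/4$ and $\beta=4K\rho^2$ gives

$$\log M\le D:=8K\rho^2+2\log2 .$$

Thus the part of $\Phi_V$ in any ball of radius $r\ge\rho$ is covered by at most $e^D$ balls of radius $r/2$.

Let $\mathcal N$ be a maximal subset of $\Phi_V$ with pairwise distances above $\rho$. Iterating the covering down to radius $\rho/2$ shows that a ball of radius $2^j\rho$ contains at most $e^{(j+1)D}$ points of $\mathcal N$. The sum is therefore at most

$$e^D+\sum_{j\ge1}\exp\big((j+1)D-\eta4^{j-1}\rho^2\big).$$

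We have $\rho^2\ge c$, and hence $D\le C\rho^2$. The $j$th exponent is thus at most $(C-j)\rho^2$ for a suitable $C$, and the bound follows. ∎

### B. Moving the Breakpoints of a Step Sequence

Given $v$, cut $\{1,\dots,N\}$ into intervals in any way. On each interval, replace $v$ by one of the values that it takes there. Let $\mathcal W(v)$ be the set of sequences so obtained, and put

$$W(v)=\max_{w\in\mathcal W(v)}\big\{\langle\zeta,w-v\rangle-\|w-v\|^2\big\}.$$

There are $2^{N-1}$ ways to cut, but the following bound does not involve $N$.

*Lemma 3:* If $\zeta$ is 1-sub-Gaussian, then $Ee^{W(v)/2}\le32^{k(v)}$.

*Proof:* Let $k=k(v)$. Call the first and last index of each piece of $v$ its *marks*. An interval that contains some mark contains a mark of every piece that it meets. On such an interval, $w$ therefore equals the value of $v$ at one of the marks inside it.

The restriction of $w$ to the marks is thus determined by stating which consecutive marks share an interval and which marks supply the values. There are at most $2^{2k}2^{2k}=16^k$ possible restrictions.

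Fix one restriction and a piece $I$ of $v$. On an interval contained in $I$ we have $w=v$. Hence $w-v$ equals a fixed number $\delta$ on an initial stretch of $I$, equals a fixed number $\delta'$ on a disjoint, possibly empty, final stretch, and vanishes in between.

Let $S_j$ be the sum of the first $j$ entries of $\zeta$ in $I$. The initial stretch contributes at most

$$U_I=\max_{0\le j\le|I|}(\delta S_j-\delta^2j).$$

The process $\exp(2\delta S_j-2\delta^2j)$ is a nonnegative supermartingale starting at 1. Consequently $P(U_I\ge t)\le e^{-2t}$ and $Ee^{U_I}\le2$.

The same holds for the corresponding bound $U_I'$ on the final stretch, so $Ee^{(U_I+U_I')/2}\le2$ by the Cauchy–Schwarz inequality. Different pieces are independent. Multiply over the $k$ pieces and sum over the restrictions. ∎

*Lemma 4:* Let $\theta\in\Phi$, and let $\hat x$ be an LS regression of $\theta+\zeta$. For $v\in\mathbb R^N$, define

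$$Z(v)=W(v)+\langle\zeta,v-\theta\rangle-\tfrac18\|v-\theta\|^2 .$$

Then, for every $v$,

$$G(\theta,\zeta)+\tfrac14\|\hat x-\theta\|^2\le13\|\hat x-v\|^2+2Z(v).\tag{4}$$

If $\zeta$ is 1-sub-Gaussian and $v$ is fixed, then

$$Ee^{Z(v)/16}\le2^{k(v)}e^{-\|v-\theta\|^2/256}.\tag{5}$$

*Proof:* Write $\Delta=\|\hat x-\theta\|$ and $\epsilon=\|\hat x-v\|$. On each piece of $\hat x$, let $w$ be a value taken by $v$ on that piece that is nearest to the level of $\hat x$. Then

$$w\in\mathcal W(v),\qquad\|\hat x-w\|\le\epsilon,\qquad\|w-v\|\le2\epsilon .\tag{6}$$

The residual $\theta+\zeta-\hat x$ sums to zero on each piece of $\hat x$, and $\hat x-w$ is constant on each such piece. Hence

$$\langle\zeta,\hat x-w\rangle=\langle\hat x-\theta,\hat x-w\rangle\le\Delta\epsilon .$$

Split $\hat x-\theta$ as $(\hat x-w)+(w-v)+(v-\theta)$. This gives

$$\langle\zeta,\hat x-\theta\rangle\le\Delta\epsilon+4\epsilon^2+Z(v)+\tfrac18\|v-\theta\|^2\le\tfrac38\Delta^2+\tfrac{25}4\epsilon^2+Z(v),$$

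where we used $\Delta\epsilon\le\Delta^2/8+2\epsilon^2$ and $\|v-\theta\|^2\le2\Delta^2+2\epsilon^2$. Since $G=2\langle\zeta,\hat x-\theta\rangle-\Delta^2$, (4) follows.

By the Cauchy–Schwarz inequality, the left side of (5) is at most

$$\big(Ee^{W(v)/8}\big)^{1/2}\big(Ee^{\langle\zeta,v-\theta\rangle/8}\big)^{1/2}e^{-\|v-\theta\|^2/128}.$$

The first factor is at most $32^{k(v)/8}\le2^{k(v)}$, by Lemma 3 and Jensen's inequality. The second is at most $e^{\|v-\theta\|^2/256}$. ∎

### C. The Overfit Bound

*Proposition 1:* Assume (1) and $V\ge1$. Let $\theta\in\Phi_V$, let $s,b\ge1$, and let $\zeta$ be any $s$-sub-Gaussian vector, not necessarily distributed as $\xi$. Then

$$E\big[G(\theta,\zeta)\,1\{\|\zeta\|_\infty\le bV\}\big]\le CR_V ,$$

where $C$ depends only on $K$, $s$, and $b$.

*Proof:* Since $G(\theta,\zeta)=s^2G(\theta/s,\zeta/s)$, we may take $s=1$. Apply Lemma 2 with $J=[-bV,(1+b)V]$.

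For each $p\in\mathcal N$, Lemma 1 provides a sequence $v_p$ and an $m$-cube in $\Phi$ with values in $[-bV,(2+b)V]$. An increasing affine map takes this cube to a cube of edge $1/(2+2b)$ in $\Phi_V$. By (2), $m\le CR$. Thus

$$k(v_p)\le CR,\qquad\|p-v_p\|^2\le CR .$$

If $\|\zeta\|_\infty\le bV$, then the LS regression of $\theta+\zeta$ lies in $J^N$, because its levels are means of the data. It is therefore within $C\sqrt R$ of some $v_p$, and (4) gives $G\le CR+2\max_pZ(v_p)_+$. By Jensen's inequality and (5),

$$E\max_pZ(v_p)_+\le16\log\Big(1+\sum_p2^{k(v_p)}e^{-\|v_p-\theta\|^2/256}\Big).$$

Finally, $\|v_p-\theta\|^2\ge\frac12\|p-\theta\|^2-CR$. Lemma 2, with $\eta=1/512$, bounds the right side by $CR$. ∎

*Corollary 1:* Let $\xi$ be standard Gaussian, $V^2\ge\log(eN)$, and $\theta\in\Phi_V$. Then $EG(\theta,s\xi)\le CR_V$ for $s\ge1$, where $C$ depends only on $s$.

*Proof:* Condition (1) holds with $K=1/2$. Proposition 1 covers the event $\|\xi\|_\infty\le3V$. Its complement has probability at most $2Ne^{-9V^2/2}\le N^{-2}$. Since $G\le s^2\|\xi\|^2$ and $E\|\xi\|^4\le3N^2$, the complement contributes at most $\sqrt3s^2\le CR_V$. ∎

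## III. LS REGRESSION IN GAUSSIAN NOISE

In this section the noise is $N(0,\sigma^2)$ and all constants are universal. In proofs we rescale to $\sigma=1$.

### A. Previous Approaches

The closest earlier results are the following.

- Risk bounds of the correct order are known for monotone regression [10], [11] and for unimodal regression [12], [13].
- Gao, Han, and Zhang [14] showed that LS regression is minimax, up to a constant, over monotone sequences with at most $k\ge2$ pieces. The risk is of order $\sigma^2k\log\log(16N/k)$.
- Minami [15] studied minimax rates for piecewise monotone signals and the performance of nearly isotonic regression.
- Prasadan and Neykov [16] gave criteria, in terms of local Gaussian widths, for LS to be minimax over a convex set.
- Han [17] proved optimality, in some cases up to logarithms, for several set-structured models with power-law entropy.

The first three items concern particular constraints, and the last two need convexity or entropy estimates. A general skeletonizable set offers neither.

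### B. Optimality over a Range

We allow a further restriction $\Psi$, such as a finite alphabet, and a signal that need not satisfy the constraint.

*Theorem 1:* Let $\Phi$ be closed and skeletonizable, and let $V\ge\sigma\sqrt{\log(eN)}$. Let $\hat x$ be an LS regression of $y$ over a closed set $\Psi\subseteq\Phi$. For every $\theta\in\mathbb R^N$ and every $\theta'\in\Psi\cap[0,V]^N$,

$$E\|\hat x-\theta\|^2\le3\|\theta'-\theta\|^2+CR_V .$$

In particular, for $\Psi=\Phi$, we have $\sup_{\theta\in\Phi_V}E\|\hat x-\theta\|^2\le CR_V$.

*Proof:* From $\|y-\hat x\|\le\|y-\theta'\|$ and the definition of $G$,

$$\|\hat x-\theta\|^2\le\|\theta'-\theta\|^2+2\langle\xi,\hat x-\theta'\rangle\le\|\theta'-\theta\|^2+\tfrac14G(\theta',4\xi)+\tfrac14\|\hat x-\theta'\|^2 .$$

Since $\|\hat x-\theta'\|^2\le2\|\hat x-\theta\|^2+2\|\theta'-\theta\|^2$, we obtain

$$\|\hat x-\theta\|^2\le3\|\theta'-\theta\|^2+\tfrac12G(\theta',4\xi).\tag{7}$$

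Now apply Corollary 1. ∎

Smaller ranges can be handled with a limiter when $V$ and $\sigma$ are known. Let $\lambda$ denote clipping to $[-V,2V]$, and let $\psi(t)=E\lambda(t+\xi(1))$.

*Corollary 2:* Let $V\ge\sigma$. Compute an LS regression of $\lambda(y)$ over $\Phi$, clip it to $[\psi(0),\psi(V)]$, and apply $\psi^{-1}$ to each sample. This filter has risk at most $CR_V$ on $\Phi_V$.

*Proof:* The function $\psi$ is increasing. By symmetry of the noise, $\psi(0)\ge0$ and $\psi(V)\le V$, so $\psi(\theta)\in\Phi_V$. On $[0,V]$ we have $\psi'\ge P(|\xi(1)|<V)>1/2$.

The entries of $\zeta=\lambda(y)-\psi(\theta)$ are bounded by $3V$. They are centered 1-Lipschitz functions of independent standard Gaussians, so $\zeta$ is 1-sub-Gaussian [18, Ch. 5].

The regression $\hat x$ of $\lambda(y)$ satisfies $\|\hat x-\psi(\theta)\|^2\le\frac12G(\psi(\theta),4\zeta)$, by (7). Proposition 1 bounds the mean of this quantity by $CR_V$. The final nonlinearity is 2-Lipschitz and maps $\psi(\theta)$ to $\theta$. ∎

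### C. Optimality near a Given Signal

There is also a bound at each individual signal, with no condition on the range. Fix a sufficiently large universal constant $A\ge6$. Let $M(\theta,s)$ be the largest number of points of $\Phi$ within distance $s$ of $\theta$ whose pairwise distances exceed $s/A$. Put

$$r(\theta)=\sup\{s>0:\ \log M(\theta,s)\ge s^2/(A\sigma)^2\}.$$

This is a local form of Le Cam's critical radius [8]. It involves one packing scale per ball, and no entropy integral. Constant shifts of $\theta$ and a volume comparison give $4\le M\le(1+2A)^N$, so $A\sigma\le r(\theta)<\infty$.

*Theorem 2:* Let $\Phi$ be closed and skeletonizable. For every $\theta\in\Phi$, LS regression over $\Phi$ satisfies

$$E\|\hat x-\theta\|^2\le Cr(\theta)^2 .$$

Conversely, at noise level $3A\sigma$, every filter has risk at least $c\,r(\theta)^2$ at some point of $\Phi$ within distance $r(\theta)$ of $\theta$.

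*Proof:* Let $s>r(\theta)$ and $t=s^2/A^2\ge1$, so that $\log M(\theta,s)<t$. Among the points of $\Phi$ within $s/2$ of $\theta$, choose a maximal set $\mathcal N$ with pairwise distances above $\sqrt t$. Then $|\mathcal N|<e^t$.

Apply Lemma 1 to $p\in\mathcal N$. We claim that $m<m_0:=\lceil8t\rceil$. Otherwise $p$ is a vertex of an $m_0$-cube of edge 1 in $\Phi$. This cube has diameter at most $3\sqrt t\le s/2$, so it lies within $s$ of $\theta$. By Hoeffding's inequality, a Hamming ball of radius $m_0/4$ contains at most a fraction $e^{-m_0/8}$ of the vertices. A greedy choice thus yields at least $e^t$ vertices with pairwise distances above $\sqrt{2t}$, a contradiction.

Consequently $k(v_p)\le81t$ and $\|p-v_p\|^2\le45t$. If $s/4<\|\hat x-\theta\|\le s/2$, then $\|\hat x-v_p\|^2\le60t$ for some $p$, and (4) gives $2Z(v_p)\ge s^2/64-780t$. By (5) and Markov's inequality, this event has probability at most

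$$e^t\,2^{81t}\exp\big(25t-s^2/2048\big)\le e^{-s^2/4096}$$

when $A$ is large enough. Summing the contributions of $s=2^jr(\theta)$, $j\ge1$, proves the upper bound.

For the converse, choose $s\in[r(\theta)/2,r(\theta)]$ with $\log M(\theta,s)\ge s^2/A^2$. At noise level $3A$, the divergences within the corresponding packing are at most $2s^2/(9A^2)\le\frac29\log M$. Since $M\ge4$, (3) gives risk at least $\frac5{18}(s/2A)^2$. ∎

## IV. LAE REGRESSION IN IMPULSIVE NOISE

We now minimize $\|y-x\|_1$ over $\Phi_V$. This is equivalent to clipping $y$ to $[0,V]$ and computing an LAE regression over $\Phi$, so the algorithms of [1] apply unchanged. No moment of the noise is required.

*Theorem 3:* Let $\Phi$ be closed and skeletonizable. Suppose that the i.i.d. noise satisfies $\mathrm{KL}(P_0\|P_t)\le Kt^2/V^2$ for all $t$, and that its distribution function $F$ satisfies, for some $\kappa>0$,

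$$F(t)-\tfrac12\ge\kappa t/V,\qquad\tfrac12-F(-t)\ge\kappa t/V\qquad(0\le t\le V).$$

Then LAE regression over $\Phi_V$ satisfies

$$\sup_{\theta\in\Phi_V}E\|\hat x-\theta\|^2\le CR_V ,$$

where $R_V$ is the minimax risk for this noise and $C$ depends only on $K$ and $\kappa$.

*Proof:* Rescale to $V=1$. Put $f_n(a)=|\xi(n)|-|\xi(n)-a|$ and $\bar f(a)=Ef_n(a)$. For $|a|\le1$,

$$-\bar f(a)=\int_0^a(2F(t)-1)\,dt\ge\kappa a^2 .$$

Let $\hat u=\hat x-\theta$. Optimality gives $\sum_nf_n(\hat u(n))\ge0$. Hence

$$\kappa\|\hat u\|^2\le\sup_{u\in\Phi_1-\theta}\Big\{2\sum_n(f_n-\bar f)(u(n))-\kappa\|u\|^2\Big\}.$$

Take expectations. By Jensen's inequality we may replace $\bar f$ by an independent copy $f_n'$ of $f_n$. By symmetry we may then multiply the $n$th difference by an independent random sign $\varepsilon_n$.

Next apply the contraction argument [19]. For a bounded function $H$ and an $L$-Lipschitz function $\phi$,

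$$E_{\varepsilon_n}\sup_u\{H(u)+\varepsilon_n\phi(u(n))\}\le\tfrac12\sup_{u,u'}\{H(u)+H(u')+L|u(n)-u'(n)|\}=E_{\varepsilon_n}\sup_u\{H(u)+L\varepsilon_nu(n)\}.$$

Use this for each $n$ in turn, with $\phi=2(f_n-f_n')$ and $L=4$. We obtain

$$\kappa E\|\hat u\|^2\le E\sup_u\{4\langle\varepsilon,u\rangle-\kappa\|u\|^2\}\le\kappa\,EG(\theta,2\varepsilon/\kappa).$$

Proposition 1, with $s=b=2/\kappa$, completes the proof. ∎

For Gaussian, Laplacian, and Cauchy noise of scale $\tau$, the divergences are, respectively,

$$\frac{t^2}{2\tau^2},\qquad\frac{|t|}\tau+e^{-|t|/\tau}-1,\qquad\log\Big(1+\frac{t^2}{4\tau^2}\Big).$$

Each is at most $t^2/(2\tau^2)$, and each density is symmetric, continuous, and positive. The same filter is therefore minimax in all three cases, up to a constant depending only on $V/\tau$.

## V. RUNLENGTH AND OTHER BREAKPOINT CONSTRAINTS

We return to Gaussian noise. Call $\Phi$ a *breakpoint constraint* if membership depends only on the partition of $x$ into pieces.

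### A. A Formula for the Minimax Risk

A *dyadic interval* has the form $\{i2^j+1,\dots,(i+1)2^j\}$ with integers $i,j\ge0$. The *label* of an interval $I$ is the leftmost of its longest dyadic subintervals. Its length exceeds $|I|/4$. The *type* of a signal is the set of labels of its pieces.

Let $k$ be the largest number of pieces of a member of $\Phi$, and let $T$ be the number of distinct types in $\Phi$.

*Theorem 4:* For every closed breakpoint constraint,

$$R_V\asymp\sigma^2(k+\log T)\qquad\text{if } V\ge\sigma\sqrt{\log(eN)},$$

with universal constants. For every $V\ge\sigma$, we have $c\sigma^2k\le R_V\le C\sigma^2(k+\log T)$.

*Proof:* Let $\sigma=1$. The set $\Phi$ is a union of subspaces, one for each partition $\mathcal P$ that occurs in it. The vectors $e_I=1_I/\sqrt{|I|}$, $I\in\mathcal P$, form an orthonormal basis of the subspace. They generate a cube in $\Phi_1$, so (2) gives $R_V\ge ck$.

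Let $\Pi_{\mathcal P}$ be the projection onto this subspace, and put $\Gamma=\max_{\mathcal P}\|\Pi_{\mathcal P}\xi\|$. Note that $G(0,\xi)=\Gamma^2$.

*Upper bound.* All intervals with a given label $Q$ lie in one window of length $7|Q|$. By Doob's inequality, the maximum of $\langle\xi,e_I\rangle^2$ over these intervals has mean at most $C$. The maximum of $\|\Pi_{\mathcal P}\xi\|$ over partitions of one type therefore has mean at most $C\sqrt k$. It is also a 1-Lipschitz function of $\xi$. Gaussian concentration [18, Ch. 5] and a union bound over the types give $E\Gamma^2\le C(k+\log T)$.

Now let $\theta\in\Phi$ and $\Delta=\|\hat x-\theta\|$, where $\hat x$ is the LS regression. Choose $w$ as in (6) with $v=\theta$. Then $\hat x-w$ is constant on the pieces of $\hat x$, and $w/32\in\mathcal W(\theta/32)$. With $\zeta=\xi$ in the definition of $W$,

$$\tfrac12\Delta^2\le\langle\xi,\hat x-w\rangle+\langle\xi,w-\theta\rangle\le\Gamma\Delta+32W(\theta/32)+\tfrac18\Delta^2 .$$

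Lemma 3 gives $EW(\theta/32)\le Ck$. Hence $E\Delta^2\le C(k+\log T)$.

*Lower bound.* By Corollary 1 and $R_V\ge ck$, it suffices to prove that $E\Gamma^2\ge c\log T-Ck$.

Pad all signals with zeros to a length $N'\ge4N$ that is a power of two, and extend $\xi$ by independent standard Gaussians. Expand $e_I$, where $|I|=n$, in the orthonormal Haar basis. For each support length $\ell$, at most two Haar wavelets have a nonzero coefficient, and each squared coefficient is at most $\min(\ell/n,n/\ell)$.

The lengths $\ell\le n/16$, the lengths $\ell\ge16n$, and the constant basis vector each carry at most $1/4$ of the energy. At most 16 wavelets remain. One of them, say $h_I$, therefore satisfies $\langle e_I,h_I\rangle^2\ge1/64$.

Let $H(\mathcal P)=\{h_I:I\in\mathcal P\}$, and let $\mathcal H$ be the family of these sets. The support of $h_I$ meets $I$ and has length within a factor 16 of $|I|$. Each wavelet is thus compatible with a bounded number of labels, and

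$$T\le2^{Ck}|\mathcal H| .\tag{8}$$

We use an inequality of Barvinok and Samorodnitsky [20]. If the $\gamma_h$ are independent with $P(\gamma_h>t)=1/(1+e^t)$, then

$$E\max_{H\in\mathcal H}\sum_{h\in H}\gamma_h\ge\log|\mathcal H| .$$

It follows by induction on the ground set: split $\mathcal H$ according to one element, and use Jensen's inequality together with $E\max(a+\gamma,b)=\log(e^a+e^b)$.

The Haar coefficients $g_h$ of $\xi$ are independent standard Gaussians, and $P(g_h^2>t)\ge ce^{-t}$ for $t\ge0$. Thus $g_h^2+C$ stochastically dominates $\gamma_h$, and

$$E\max_{H\in\mathcal H}\sum_{h\in H}g_h^2\ge\log|\mathcal H|-Ck .\tag{9}$$

Choose $\mathcal P^*$, as a function of the magnitudes $|g_h|$ alone, so that $H(\mathcal P^*)$ attains this maximum. Averaging over the independent signs of the $g_h$ gives

$$E\Gamma^2\ge E\|\Pi_{\mathcal P^*}\xi\|^2=E\sum_hg_h^2\|\Pi_{\mathcal P^*}h\|^2\ge\tfrac1{64}E\sum_{h\in H(\mathcal P^*)}g_h^2 .$$

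Together with (8) and (9), this proves the claim. ∎

As an example, consider the runlength constraint, under which every piece has length at least $M\le N$. Here $k=\lfloor N/M\rfloor$, and at most $8N/M$ dyadic intervals can serve as labels. Hence $R_V\asymp\sigma^2N/M$ for all $V\ge\sigma$. For one unrestricted breakpoint, $k=2$ and $T\asymp\log N$, which recovers the iterated logarithm seen in [14].

### B. The Range Condition Is Needed

*Proposition 2:* For each $N\ge6$ there is a closed breakpoint constraint such that, for every $V\ge\sigma$, LS regression over $\Phi$ has risk at least $c\,(\sigma^2\log N/V^2)R_V$ at $\theta=0$.

*Proof:* Let $\Phi$ consist of the sequences that are constant on each of $\{1,\dots,n-1\}$ and $\{n+1,\dots,N\}$, for some $n\in[N/3,2N/3]$. Let $\Phi'$ be defined in the same way, with the further requirement $x(n)=x(n-1)$.

For $\Phi'$ we have $k=2$ and $T\le C$. Every point of $\Phi_V$ is within $V$ of $\Phi'_V$. Theorems 1 and 4, applied to $\Phi'$ with range $\max(V,\sigma\sqrt{\log(eN)})$, show that regression over $\Phi'$ has risk at most $3V^2+C\sigma^2$ on $\Phi_V$. Thus $R_V\le CV^2$.

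At $\theta=0$, regression over $\Phi$ gives $\|\hat x\|^2\ge\max_{N/3\le n\le2N/3}\xi(n)^2$. The mean of this maximum is at least $c\sigma^2\log N$. ∎

At $V=\sigma$, plain LS regression can thus lose a factor of order $\log N$ in Gaussian noise. By Theorem 3, range-limited LAE regression loses only a constant in the same noise.

## VI. LOCALLY MONOTONIC, PIECEWISE MONOTONIC, AND OLIGOMODAL REGRESSION

Let $3\le\alpha\le N$ and $1\le P\le N$. A signal is *locally monotonic* if every $\alpha$ consecutive samples are monotone. It is *piecewise monotonic* if it can be cut into monotone segments of length at least $\alpha-1$. We call it *oligomodal* if it has at most $P$ peaks, which is the closed version of the constraint in [1].

Put $q=N/\alpha$ in the first two cases and $q=P$ in the third. For these sets, $R_V$ can be evaluated by standard means.

*Proposition 3:* For each of the three constraints, in Gaussian noise and for $V\ge\sigma$,

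$$\frac{R_V}N\asymp\sigma^2\min\Big\{1,\Big(\frac{qV}{N\sigma}\Big)^{2/3}\Big\}.$$

*Proof:* Let $\sigma=1$. The filter $f(y)=y$ gives $R_V\le N$.

Every member of $\Phi_V$ has total variation at most $CqV$, so it is a difference of two monotone sequences with values in $[0,CqV]$. Such monotone sequences have an $\epsilon$-net of log-cardinality at most $CqV\sqrt N/\epsilon$ [21, Thm. 2.7.5]. Hence $\Phi_V$ has a net $\mathcal N$ obeying a bound of the same form.

For LS regression over $\mathcal N$, inequality (7) holds with the maximum in $G$ restricted to $\mathcal N$, and then $Ee^{G/32}\le|\mathcal N|$. The risk is thus at most $3\epsilon^2+16\log|\mathcal N|$. Taking $\epsilon^3=qV\sqrt N$ proves the upper bound.

For the lower bound, consider a stretch of $n$ samples. Let $m\le n$ be the largest positive integer with $m^3\le V^2n/2$, or let $m=1$ if there is none. Divide the stretch into intervals $I_1,\dots,I_m$ of length at least $\lfloor n/m\rfloor$. Then $|I_i|^{-1/2}\le V/m$, so the levels

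$$(i-1)V/m+\omega_i|I_i|^{-1/2},\qquad\omega_i\in\{0,1\},$$

are nondecreasing and lie in $[0,V]$. They form a cube of edge 1 and dimension $m\asymp\min\{n,(V^2n)^{1/3}\}$.

In the oligomodal case, concatenate $P$ such stretches of nearly equal length. In the other two cases, use $\lfloor N/(3\alpha)\rfloor$ stretches of length $\alpha$, each followed by $\alpha$ samples at $V$ and $\alpha$ samples at 0, and pad with zeros. If $N<3\alpha$, use a single stretch of length $N$. The resulting cube lies in $\Phi_V$ and has dimension at least $c\min\{N,(q^2V^2N)^{1/3}\}$. Apply (2). ∎

*Remark 1:* The experiments in [1] suggest that passing from local to piecewise monotonicity does not impair noise suppression. In Gaussian noise with $V\ge\sigma\sqrt{\log(eN)}$, Theorem 1 and Proposition 3 confirm this for the worst-case error, up to a constant.

*Remark 2:* Under the same conditions, restrict the output to a uniform alphabet on $[0,V]$ with spacing at most $\sqrt{R_V/N}$. Rounding is nondecreasing, so it maps each $\theta\in\Phi_V$ to a feasible point within squared distance $R_V/4$. By Theorem 1, the digital regression is minimax up to a constant. For the digital locally monotonic algorithm of [22], it therefore suffices to use $O\big(V/\sigma+(V/\sigma)^{2/3}\alpha^{1/3}\big)$ levels.

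## VII. CONCLUSION

Under any closed skeletonizable constraint, no filter improves on regression by more than a constant factor in worst-case mean squared error, in two settings. The first is LS regression in Gaussian noise with $V\ge\sigma\sqrt{\log(eN)}$, or with $V\ge\sigma$ after the modification in Corollary 2. The second is range-limited LAE regression under the noise conditions of Theorem 3, where the constant depends on $K$ and $\kappa$. In these settings, any exact regression algorithm is also a minimax rate-optimal filter.

We have not tried to optimize the constants, and they are large. The results give no uniform constant as $V/\sigma\to0$. They also assume identically distributed noise; for the effect of unequal variances on unimodal LS regression, see [23]. A combinatorial formula like that of Theorem 4, valid for all constraints that involve the directions of the steps, remains to be found.
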